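# Online forecasting of a time varying autoregressive process with bounded symmetric innovations: how the volatility sets the minimax rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online forecasting of a locally stationary time varying autoregressive (TVAR) process with $\beta$-Hölder coefficients, $\beta\le 1$. For Gaussian innovations, the optimal excess quadratic risk over $T$ observations is of order $T^{-2\beta/(1+2\beta)}$, whatever the smoothness of the volatility. We consider instead innovations with density $w(x)(1-x^2)^{\kappa-1}$ on $(-1,1)$, where $0<\kappa<2$ and $w$ is even, smooth and positive, and Rademacher innovations, for which $\kappa=0$. For an unknown $\gamma$-Hölder volatility lying between two positive bounds, we prove that the minimax rate is $T^{-\min(\rho,1)}$, where
$$\rho=\frac{2\beta}{1+2\beta}\cdot\frac{1+2\min(\beta,\gamma)}{1+\kappa\min(\beta,\gamma)} .$$
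For these innovations the usual rate can therefore be improved if and only if $\gamma>0$. When $\rho<1$, an aggregate of recursive estimators attains the new rate without knowing $\beta$, $\gamma$ or the law of the innovations.

## 1 Introduction

The dynamics of a long time series seldom stay fixed, so a forecaster has to relearn them as the data arrive. Time varying autoregressions are the standard model in which to measure the cost of doing so.

**Definition 1 (TVAR process).** *Let $\boldsymbol\theta=(\theta_1,\dots,\theta_d)':[0,1]\to\mathbb R^d$ and $\sigma:[0,1]\to(0,\infty)$, and write $\boldsymbol\theta_t=\boldsymbol\theta(t/T)$ and $\sigma_t=\sigma(t/T)$. The TVAR sample is given by $X_t=0$ for $t\le0$ and*
$$X_t=\boldsymbol\theta_{t-1}'\mathbf X_{t-1}+\sigma_t\xi_t,\qquad 1\le t\le T, \tag{1}$$
*where $\mathbf X_{t-1}=(X_{t-1},\dots,X_{t-d})'$ and the $\xi_t$ are i.i.d. and centered, with finite nonzero variance.*

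We call $\sigma$ the volatility. Fix $d\ge1$, $\delta\in(0,1)$, $L>0$ and $0<\sigma_-<\sigma_+$, and let $|\cdot|$ be the Euclidean norm. For $\beta\in(0,1]$ and $\gamma\in[0,1]$, the class $\mathcal C(\beta,\gamma)$ consists of the pairs $(\boldsymbol\theta,\sigma)$ such that, for all $u,v\in[0,1]$:

- $1-\sum_j\theta_j(u)z^j\neq0$ for $|z|<1/\delta$;
- $|\boldsymbol\theta(u)|\le L$ and $|\boldsymbol\theta(u)-\boldsymbol\theta(v)|\le L|u-v|^\beta$;
- $\sigma_-\le\sigma(u)\le\sigma_+$ and, if $\gamma>0$, $|\sigma(u)-\sigma(v)|\le L|u-v|^\gamma$.

Thus $\gamma=0$ means that no regularity is imposed on $\sigma$.

A predictor $\hat X_t$ is a function of $X_1,\dots,X_{t-1}$. Its excess risk is
$$R_T(\hat X)=\frac1T\sum_{t=1}^T\Big(\mathbb E(\hat X_t-X_t)^2-\sigma_t^2\,\mathbb E\xi_1^2\Big)=\frac1T\sum_{t=1}^T\mathbb E\big(\hat X_t-\boldsymbol\theta_{t-1}'\mathbf X_{t-1}\big)^2 .$$
For a given law of the innovations, the minimax risk is $R_T^*(\beta,\gamma)=\inf_{\hat X}\sup_{\mathcal C(\beta,\gamma)}R_T(\hat X)$.

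Sánchez Pérez and Roueff [10] aggregate the normalized least mean squares (NLMS) estimators of [7]. On $\mathcal C(\beta,0)$, and under a moment condition only, they obtain the risk $O(T^{-1/(1+2\beta)}+T^{-2\beta/(1+2\beta)})$. Giraud, Roueff and Sanchez-Perez [2] reach $T^{-2\beta/(1+2\beta)}$ adaptively. They also prove a matching lower bound for innovations with a regular density, such as the Gaussian one. Higher smoothness is treated in [9]. These results leave open whether the rate can be beaten for the other innovations allowed in [10], for instance uniform ones.

We use the following assumptions, in which $\kappa\in[0,2)$.

**(N-1)** The law of $\xi_1$ is symmetric and supported in $[-1,1]$. For some $p>0$, we have $\mathbb P(|\xi_1|\ge1-r)\ge pr^\kappa$ for all $r\in(0,1]$.

**(N-2)** Either $\kappa=0$ and $\xi_1$ is Rademacher, or $\kappa>0$ and $\xi_1$ has density $w(x)(1-x^2)^{\kappa-1}$ on $(-1,1)$, with $w$ even, positive and $C^\infty$ on $[-1,1]$.

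Assumption (N-2) implies (N-1). It covers the arcsine law ($\kappa=1/2$), the uniform and symmetrically truncated Gaussian laws ($\kappa=1$), and the semicircle law ($\kappa=3/2$). Our main result is that, under (N-2),
$$R_T^*(\beta,\gamma)\asymp T^{-\min(\rho,1)},\qquad \rho=\frac{2\beta}{1+2\beta}\cdot\frac{1+2\bar\gamma}{1+\kappa\bar\gamma},\qquad\bar\gamma=\min(\beta,\gamma). \tag{2}$$
The upper bound needs only (N-1).

It is well known that a sharp endpoint can speed up estimation. In regression with errors located at an endpoint, the squared error rate is $T^{-2\beta/(1+\kappa\beta)}$. See Hall and Van Keilegom [4], Müller and Wefelmeyer [8] for symmetric errors with $\kappa=1$, and Jirak, Meister and Reiß [5] for adaptation. For time invariant linear systems with bounded noise, see Zeng, Yu and Ozay [13].

In model (1), the endpoints $\pm\sigma_t$ are unknown and may move faster than the function of interest. By (2), the rate of endpoint regression survives when $\gamma\ge\beta$, down to the unavoidable term $1/T$. The whole gain is lost when $\gamma=0$. In between, the exponent depends on the smoothness of $\sigma$, although $\sigma$ does not appear in the best predictor. To our knowledge, both the upper and the lower bound in this intermediate range are new. An effect in the opposite direction, that of a rough mean on variance estimation, is studied in [12].

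Formula (2) can be read as follows. The moving endpoint can be located with precision $s=T^{-\bar\gamma/(1+\kappa\bar\gamma)}$. An endpoint blurred at scale $s$ carries Fisher information of order $s^{\kappa-2}$ per observation. The rate $T^{-\rho}$ is then the usual rate for a sample of size $Ts^{\kappa-2}$.

Sections 2 and 3 construct the predictor, Section 4 states the lower bounds, and Sections 5 and 6 contain the proofs. Positive constants $c,C,\dots$, and the threshold implied by "$T$ large", may depend on $d,\delta,L,\sigma_\pm,\beta,\gamma,\kappa$. They may also depend on $p$ in the upper bounds, and on the law of $\xi_1$ in the lower bounds.

## 2 Block estimators

We replace the squared residual underlying NLMS by a soft maximum of the absolute residuals over a short block. A related idea, the use of $L^q$ losses with large $q$ for a symmetric location parameter, is developed in [6].

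An estimator has four tuning parameters: a target accuracy $\varepsilon$ and a resolution $s$ with $1/T\le\varepsilon\le s\le1$, a guess $\nu\in[0,2)$ of $\kappa$, and a warm-up parameter $D\ge1$. Set $\varepsilon_0=1$ and, for $k\ge0$,
$$s_k=\max(\varepsilon_k,s),\quad a_k=\frac{\varepsilon_k^2}{s_k^2},\quad \tau_k=\frac1{D\log(k+3)},\quad \varepsilon_{k+1}=\max\big(\varepsilon,\varepsilon_ke^{-\tau_ka_k}\big). \tag{3}$$
The blocks are defined by $n_0=0$ and
$$m_k=2\lceil s_k^{-\nu}\rceil,\qquad n_{k+1}=n_k+(d+1)m_k,\qquad \mathcal T_k=\{n_k+(d+1)i:1\le i\le m_k\}.$$
The loss of block $k$ is the convex function
$$F_k(\boldsymbol\vartheta)=s_k\log\sum_{t\in\mathcal T_k}\cosh\Big(\frac{X_t-\boldsymbol\vartheta'\mathbf X_{t-1}}{s_k}\Big).$$

As in [10], let $\Pi$ be the projection on the centered ball of radius $2^d-1$, which contains every stable coefficient vector. Starting from $\hat{\boldsymbol\vartheta}_0=0$, we take one gradient step per completed block:
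$$\hat{\boldsymbol\vartheta}_{k+1}=\Pi\Big(\hat{\boldsymbol\vartheta}_k-\frac{\varepsilon_k^2}{s_k}\nabla F_k(\hat{\boldsymbol\vartheta}_k)\Big),\qquad \hat X_t=\hat{\boldsymbol\vartheta}_k'\mathbf X_{t-1}\quad\text{for } n_k<t\le n_{k+1}. \tag{4}$$
The gradient is a ratio of two running sums, so each observation costs $O(d)$ operations. The volatility is never estimated.

**Proposition 1.** *Assume (N-1). There exist $c_0,C>0$ such that the following holds for $T$ large and all $(\boldsymbol\theta,\sigma)\in\mathcal C(\beta,\gamma)$. Suppose that*
$$\kappa\le\nu\le1+\kappa/2,\qquad s\ge T^{-\gamma/(1+\nu\gamma)},\qquad s^{2-\nu}\le c_0T\varepsilon^{2+1/\beta}. \tag{5}$$
*Then, for every $D\ge1$, the cumulative error $S=\sum_{t=1}^T(\hat X_t-\boldsymbol\theta_{t-1}'\mathbf X_{t-1})^2$ satisfies*
$$\mathbb P(S>D^3Q)\le CD^{-4},\qquad\text{where } Q=1+s^{2-\nu}\log^2T+T\varepsilon^2 .$$

The best triple $(\varepsilon,s,\nu)$ depends on $\beta$, $\gamma$ and $\kappa$, and the warm-up fails with a small probability. Aggregation takes care of both difficulties.

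## 3 Aggregation of predictors

Let $N=\lceil\log_2T\rceil$ and let $\mathcal G$ be a finite set of triples $(\varepsilon,s,\nu)$. We run one expert $\hat X^{(j)}$ of the form (4) for each $j=(\varepsilon,s,\nu,D)\in\mathcal G\times\{1,2,4,\dots,2^N\}$. Its prior probability is $\pi_j\propto1/D$. For a learning rate $\eta>0$, the exponentially weighted predictor [1] is
$$\check X_t=\sum_j\alpha_{j,t}\hat X_t^{(j)},\qquad \alpha_{j,t}\propto\pi_j\exp\Big(-\eta\sum_{v<t}\big(\hat X^{(j)}_v-X_v\big)^2\Big),\qquad\sum_j\alpha_{j,t}=1 .$$
The *full grid* consists of all triples in which $\varepsilon\le s$ are powers of two in $[1/T,1]$ and $\nu\in\{i/N:0\le i<2N\}$. It yields $O(\log^4T)$ experts.

**Theorem 1.** *Assume (N-1), and let $\beta\in(0,1]$, $\gamma\in[0,1]$ and $\rho$ be as in (2). There exist $\eta_0,C>0$ such that the following hold for $T$ large.*

*(i) With the full grid and any $\eta\in(0,\eta_0]$,*
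$$\sup_{\mathcal C(\beta,\gamma)}R_T(\check X)\le C\Big(T^{-\rho}+\frac{\log\log T}{\eta T}\Big).$$

*(ii) With $\eta=\eta_0$ and $\mathcal G$ reduced to one triple, chosen according to $T$, $\kappa$, $p$ and the class,*
$$\sup_{\mathcal C(\beta,\gamma)}R_T(\check X)\le CT^{-\min(\rho,1)}.$$

With the full grid and $\eta=1/\log T$, the predictor depends only on $d$ and $T$. Its risk is $O(T^{-\rho})$ when $\rho<1$, and $O(T^{-1}\log T\log\log T)$ otherwise.

## 4 Lower bounds and minimax rates

The next bounds hold even for predictors that know the law of the innovations.

**Theorem 2.** *Let $\beta\in(0,1]$. In each of the following cases there is $c>0$ such that the bound holds for $T$ large.*

*(i) Under (N-2), for any given $\gamma\in[0,1]$, we have $R_T^*(\beta,\gamma)\ge cT^{-\min(\rho,1)}$.*

*(ii) Let $\xi_1$ be centered with finite nonzero variance. Suppose that, on some neighborhood of $0$, its law has either no mass or a positive $C^1$ density. Then $R_T^*(\beta,0)\ge cT^{-2\beta/(1+2\beta)}$.*

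Theorems 1(ii) and 2(i) together prove (2). Theorem 2(ii) requires neither symmetry nor boundedness. It shows that, on the class used in [10], no atom, jump or pole of the innovation law away from the origin allows a faster rate.

The table gives the minimax exponent $\min(\rho,1)$ for Lipschitz coefficients ($\beta=1$).

| Innovations | $\gamma=0$ | $\gamma=1/4$ | $\gamma=1/2$ | $\gamma=1$ |
|---|---|---|---|---|
| Semicircle | 2/3 | 8/11 | 16/21 | 4/5 |
| Uniform | 2/3 | 4/5 | 8/9 | 1 |
| Rademacher | 2/3 | 1 | 1 | 1 |

**Remark (other losses).** Theorems 1 and 2(i) also hold for the excess risk under the loss $|x-y|^q$, for each $q\ge2$, with the same predictors and with constants depending on $q$. Indeed, under (N-1) the function $x\mapsto\mathbb E|\sigma_t\xi_t+x|^q-\mathbb E|\sigma_t\xi_t|^q$ is even and vanishes at $0$. Its second derivative is bounded below by a positive constant, and is bounded above on bounded sets. Our predictors are bounded, so the claim follows. In particular, the faster rate stated in [10] for $q\ge3$ and $\beta<1/2$ cannot hold uniformly over $\mathcal C(\beta,0)$.

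## 5 Proofs of the upper bounds

We use the following stability result [2, Proposition 1], applied with $\boldsymbol\theta$ constant and $\sigma=0$ on $(-\infty,0]$. For $\delta_1\in(\delta,1)$ there are $T_0$ and $\bar K$, uniform over the class, such that for $T\ge T_0$,
$$X_t=\sum_{j=0}^{t-1}c_{t,T}(j)\sigma_{t-j}\xi_{t-j}\qquad\text{with }|c_{t,T}(j)|\le\bar K\delta_1^j .$$
Hence $|\mathbf X_t|\le B$ for a constant $B\ge\sigma_+$, and so $|\nabla F_k|\le B$.

By symmetry, we may write $\xi_t=e_t|\xi_t|$, where the $e_t$ are independent Rademacher variables, independent of all the moduli. Let $\mathcal F_t$ be generated by $(e_v,|\xi_v|)_{v\le t}$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{n_k}]$.

### 5.1 The expected block loss

**Lemma 1.** *Assume (N-1) and the first two conditions in (5), and let $n_{k+1}\le T$. Put $F_k^0=s_k\log\sum_{t\in\mathcal T_k}\cosh(\sigma_t\xi_t/s_k)$. Let $\boldsymbol\vartheta$ be $\mathcal F_{n_k}$-measurable, and let $r_-$ and $r_+$ be the minimum and maximum of $|\boldsymbol\vartheta-\boldsymbol\theta_{t-1}|$ over $t\in\mathcal T_k$. Then*
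$$c\log\cosh\Big(\frac{c\,r_-}{s_k}\Big)\le\frac{\mathbb E_k[F_k(\boldsymbol\vartheta)-F_k^0]}{s_k}\le\log\cosh\Big(\frac{Br_+}{s_k}\Big).$$

*Proof.* For $t\in\mathcal T_k$, put $y_t=\sigma_t|\xi_t|/s_k$ and $z_t=(\boldsymbol\theta_{t-1}-\boldsymbol\vartheta)'\mathbf X_{t-1}/s_k$. In terms of the convex function $H(\mathbf v)=\log\sum_{t\in\mathcal T_k}\cosh(y_t+v_t)$, we have
$$F_k(\boldsymbol\vartheta)=s_kH\big((e_tz_t)_t\big),\qquad F_k^0=s_kH(0).$$
In Steps 1 to 3 we condition on $\mathcal F_{n_k}$ and on $(y_t)_{t\in\mathcal T_k}$.

*Step 1: the size of $z_t$.* Clearly $|z_t|\le x_+:=Br_+/s_k$. For a lower bound, note that the times $t-d,\dots,t-1$ exceed $n_k$ and lie outside $\mathcal T_k$. The equations (1) at these times read
$$\Gamma\mathbf X_{t-1}=(\sigma_{t-i}\xi_{t-i})_{1\le i\le d}+\mathbf b,$$
where $\Gamma$ is a deterministic unit triangular matrix with bounded entries and $\mathbf b$ is $\mathcal F_{t-d-1}$-measurable. Thus, for any vector $\mathbf u$, one of $\xi_{t-1},\dots,\xi_{t-d}$ enters $\mathbf u'\mathbf X_{t-1}$ with a coefficient of modulus at least $c|\mathbf u|$. By symmetry and (N-1), $\mathbb E|b+\xi_1|\ge\mathbb E|\xi_1|\ge p/8$ for all real $b$. Therefore
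$$\mathbb E\big[|z_t|\mid\mathcal F_{t-d-1}\big]\ge x_-:=cr_-/s_k .$$

*Step 2: comparison with independent signs.* Let $\tilde{\mathbf e}=(\tilde e_t)$ be new independent signs. We replace the coordinates $e_tz_t$ by $x_\pm\tilde e_t$ one at a time, starting from the last one.

When coordinate $t$ is treated, the earlier coordinates are $\mathcal F_{t-d-1}$-measurable and the later ones involve only new signs. Condition on $\mathcal F_{t-d-1}$ and on those new signs. Let $h(x)$ be the average of the two values of $H$ obtained by setting coordinate $t$ to $x$ and to $-x$. The function $h$ is convex and even, hence nondecreasing on $[0,\infty)$. Step 1 and Jensen's inequality give $h(x_-)\le\mathbb Eh(|z_t|)\le h(x_+)$. As $e_t$ is independent of $z_t$, it follows that
$$\mathbb EH(x_-\tilde{\mathbf e})\le\mathbb EH\big((e_tz_t)_t\big)\le\mathbb EH(x_+\tilde{\mathbf e}).$$

*Step 3: an explicit computation.* Put $W_t=\sinh y_t/\sum_v\cosh y_v$ and $Z=\sum_t\tilde e_tW_t$. The variable $Z$ is symmetric and $|Z|\le1$. Hence
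$$\mathbb EH(x\tilde{\mathbf e})-H(0)=\mathbb E\log(\cosh x+Z\sinh x)=\tfrac12\mathbb E\log\big(1+(1-Z^2)\sinh^2x\big).$$
This is at most $\log\cosh x$. By concavity of the logarithm, it is at least
$$(1-\mathbb EZ^2)\log\cosh x\ge(1-\max_tW_t)\log\cosh x .$$

*Step 4: averaging over $(y_t)$.* We have $m_k\le4s_k^{-\nu}\le4s^{-\nu}$. By (5), the oscillation of $\sigma_t$ over the block is therefore at most $C(Ts^\nu)^{-\gamma}\le Cs_k$. This includes the case $\gamma=0$, where $s=1$.

By (N-1), with probability at least $(1-e^{-p})^2$, each half of $\mathcal T_k$ contains a time $v$ with $|\xi_v|\ge1-s_k$. On this event, every $t\in\mathcal T_k$ admits $v\ne t$ with $y_v\ge y_t-C$, so $\max_tW_t\le1-c$. Hence $\mathbb E_k[1-\max_tW_t]\ge c$, which completes the proof. ∎

### 5.2 Proof of Proposition 1

*Step 1: a slowly moving target.* Let $\bar{\boldsymbol\theta}$ be the piecewise linear interpolant of $\boldsymbol\theta$ with mesh $1/\lceil\varepsilon^{-1/\beta}\rceil$. It takes values in the ball of radius $2^d-1$, satisfies $|\bar{\boldsymbol\theta}-\boldsymbol\theta|\le L\varepsilon$, and is $2L\varepsilon^{1-1/\beta}$-Lipschitz. Since $x\mapsto x^3\max(x,s)^{\nu-2}$ is increasing, (5) gives
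$$\varepsilon^{1-1/\beta}/T\le c_0\varepsilon^3s^{\nu-2}\le c_0\varepsilon_k^3s_k^{\nu-2}.$$
So $\bar{\boldsymbol\theta}$ moves by at most $\lambda_0a_k\varepsilon_k$ during block $k$, where $\lambda_0=8L(d+1)c_0$. We require $\lambda_0\le1$. Writing $\bar{\boldsymbol\vartheta}_k=\bar{\boldsymbol\theta}(n_k/T)$, we get
$$|\boldsymbol\theta_{t-1}-\bar{\boldsymbol\vartheta}_k|\le(L+1)\varepsilon_k\qquad\text{for }n_k<t\le\min(n_{k+1},T). \tag{6}$$

*Step 2: drift.* Let $n_{k+1}\le T$, and put $\mathbf u_k=(\hat{\boldsymbol\vartheta}_k-\bar{\boldsymbol\vartheta}_k)/\varepsilon_k$ and $\mathbf G_k=\nabla F_k(\hat{\boldsymbol\vartheta}_k)$. By convexity, $\varepsilon_k\mathbf u_k'\mathbf G_k\ge F_k(\hat{\boldsymbol\vartheta}_k)-F_k(\bar{\boldsymbol\vartheta}_k)$. Applying Lemma 1 to both terms and using (6), we obtain
$$\sqrt{a_k}\,\mathbb E_k[\mathbf u_k'\mathbf G_k]\ge c\log\cosh\big(c\sqrt{a_k}(|\mathbf u_k|-L-1)_+\big)-Ca_k\ge a_k(c_1|\mathbf u_k|-C). \tag{7}$$
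Here we used $x^2/2\ge\log\cosh x\ge\min(x^2,x)/3\ge(\sqrt a\,x-a)/3$ for $x\ge0$ and $a\in(0,1]$. The constants in (7) do not depend on $c_0$ or $D$.

Define
$$V_k=(1+|\mathbf u_k|^2)^{1/2},\qquad V_k^+=\big(1+|\mathbf u_k-\sqrt{a_k}\,\mathbf G_k|^2\big)^{1/2}.$$
Then $|V_k^+-V_k|\le B\sqrt{a_k}$. Concavity of the square root and (7) give
$$\mathbb E_k[V_k^+-V_k]\le a_k(-c_1+C_1/V_k).$$
The projection in (4) does not increase the distance to $\bar{\boldsymbol\vartheta}_k$, and $\varepsilon_k/\varepsilon_{k+1}\le1+2\tau_ka_k$. Consequently,
$$V_{k+1}\le(1+2\tau_ka_k)(V_k^++\lambda_0a_k)\le V_k^++a_k\big(\lambda_0+2\tau_k(V_k+B+1)\big).$$

*Step 3: exponential moments.* We use an exponential drift argument in the manner of Hajek [3]. Put
$$\lambda=\min\Big(\frac1B,\frac{c_1}{4B^2}\Big),\qquad b_k=\frac4\lambda\log\big(D(k+1)\big).$$
Since $\tau_kb_k\le4(1+\log D)/(\lambda D)$, we can fix $c_0$ small and $D_0$ large so that
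$$\lambda_0+2\tau_k(b_k+B+1)\le c_1/4\qquad\text{for all }k\ge0,\ D\ge D_0 .$$
We may assume $D\ge D_0$, since smaller values are covered by enlarging $C$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, we find that on $\{V_k\le b_k\}$,
$$\mathbb E_ke^{\lambda V_{k+1}}\le e^{\lambda V_k}\exp\big(\lambda a_k(-c_1/2+C_1/V_k)\big)\le(1-c_2a_k)e^{\lambda V_k}+C_2a_k,$$
with $c_2\in(0,1)$. The last inequality follows by treating the cases $V_k\ge4C_1/c_1$ and $V_k<4C_1/c_1$ separately.

Let $\Omega_k=\{V_i\le b_i\text{ for all }i<k\}$. As $V_0\le C$, induction gives
$$\mathbb E\big[e^{\lambda V_k}\mathbf 1_{\Omega_k}\big]\le C\qquad\text{whenever }n_k\le T. \tag{8}$$
Let $\Omega$ be the event that $V_k\le b_k$ for all $k$ with $n_k<T$. By (8),
$$\mathbb P(\Omega^c)\le C\sum_ke^{-\lambda b_k}\le CD^{-4}.$$

*Step 4: summation.* The sums below run over the $k$ with $n_k<T$. Put $l_k=\min(n_{k+1},T)-n_k\le Cs_k^{-\nu}$. By (6), $S\le C\sum_kl_k\varepsilon_k^2V_k^2$. Minkowski's inequality and (8) give
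$$\|S\mathbf 1_\Omega\|_4\le C\sum_kl_k\varepsilon_k^2 .$$
We split this sum into three parts.

- If $\varepsilon_k>s$, then $\varepsilon_k=\exp(-\sum_{i<k}\tau_i)\le e^{-\sqrt k/(2D)}$ and $l_k\varepsilon_k^2\le C\varepsilon_k^{2-\nu}$. As $2-\nu\ge1-\kappa/2$, these terms add up to at most $CD^2$.
- If $\varepsilon<\varepsilon_k\le s$, then $l_k\varepsilon_k^2\le Cs^{2-\nu}a_k$. All such indices except possibly the last satisfy $\tau_ka_k=\log(\varepsilon_k/\varepsilon_{k+1})$. Their $a_k$ therefore add up to at most $1+D\log(T+3)\log T$.
- The terms with $\varepsilon_k=\varepsilon$ add up to at most $T\varepsilon^2$.

Hence $\|S\mathbf 1_\Omega\|_4\le CD^2Q$. Markov's inequality and the bound on $\mathbb P(\Omega^c)$ conclude the proof. ∎

### 5.3 Proof of Theorem 1

*Step 1: an oracle inequality.* Let $S_j$ be the cumulative error of expert $j$, and put
$$M_j=\sum_t\big(\hat X_t^{(j)}-\boldsymbol\theta_{t-1}'\mathbf X_{t-1}\big)\sigma_t\xi_t .$$
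Define $\check S$ and $\check M$ in the same way for $\check X$.

We have $|\hat X^{(j)}_t-X_t|\le2^dB$. For $\eta\le\eta_0:=1/(2\cdot4^dB^2)$, the function $x\mapsto e^{-\eta x^2}$ is concave on this range, so
$$e^{-\eta(\check X_t-X_t)^2}\ge\sum_j\alpha_{j,t}e^{-\eta(\hat X_t^{(j)}-X_t)^2}.$$
The product of the right-hand sides over $t$ telescopes, as in [1, Chapter 3]. This yields, for every $j$,
$$\check S-2\check M\le S_j-2M_j+\eta^{-1}\log(1/\pi_j).$$

Since $2\eta\sigma_+^2\le1$, Hoeffding's lemma, applied conditionally at each time, shows that $Y=\sum_j\pi_je^{-\eta(S_j+2M_j)}$ has mean at most $1$. Moreover, $-2M_j\le S_j+\eta^{-1}\log(Y/\pi_j)$ for every $j$. As $\mathbb E\check M=0$ and $\mathbb E\log Y\le0$, we get
$$\mathbb E\check S\le2\,\mathbb E\min_j\big\{S_j+\eta^{-1}\log(1/\pi_j)\big\}. \tag{9}$$

*Step 2: choice of $D$.* Suppose that $\mathcal G$ contains a triple satisfying (5). For this triple, let $D^*$ be the smallest $D\in\{1,2,4,\dots,2^N\}$ whose expert satisfies $S\le D^3Q$. It exists for $T$ large, because $S\le CT$. Proposition 1 gives $\mathbb P(D^*>D)\le CD^{-4}$ for each such $D$, so $\mathbb E(D^*)^3\le C$. Since $\pi_j\ge1/(2D|\mathcal G|)$, inequality (9) gives
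$$TR_T(\check X)\le C\big(Q+\eta^{-1}\log(2|\mathcal G|)\big). \tag{10}$$

*Step 3: choice of the triple.* Take $\nu=\lceil\kappa N\rceil/N$ and put
$$s_*=T^{-\bar\gamma/(1+\nu\bar\gamma)},\qquad\varepsilon_*=(s_*^{2-\nu}/T)^{\beta/(1+2\beta)}.$$
Since $\bar\gamma\le\beta$, we have $T^{-\beta}\le\varepsilon_*\le s_*$. Since $\nu-\kappa\le1/N$, we have $\varepsilon_*^2\le CT^{-\rho}$.

Let $C_0=\max(1,4/c_0)$. Define $\varepsilon$ and $s$ by rounding $C_0\varepsilon_*$ and $\min(1,C_0s_*)$ up to powers of two. For $T$ large, this triple belongs to the full grid and meets the first two conditions in (5). It also meets the third, because
$$s^{2-\nu}\le4C_0^2T\varepsilon_*^{2+1/\beta}\le4C_0^{-1/\beta}T\varepsilon^{2+1/\beta}.$$

Finally, $s^{2-\nu}\log^2T$ is bounded if $\gamma>0$, and is $O(T^{1-\rho})$ if $\gamma=0$. Thus $Q\le C(1+T^{1-\rho})$. Both assertions follow from (10). ∎

## 6 Proof of the lower bounds

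We draw the volatility at random, independently of $(\xi_t)$, and bound the Fisher information that remains in the variables $\zeta_t=\sigma_t\xi_t$. Throughout, $\phi(x)=(1-|x|)_+$ and $\mathrm{TV}$ is the total variation distance.

### 6.1 Reduction to an information bound

We use Assouad's method (see [11]). Let $1\le n\le T$ be an integer, and let $h=c_*(n/T)^\beta$ with $0<c_*\le\min(L/2,\delta,1/2)$. For a sequence of signs $\omega=(\omega_i)$, put
$$\boldsymbol\theta=(f_\omega,0,\dots,0)',\qquad f_\omega(u)=h\sum_{i\ge0}\omega_i\,\phi(Tu/n-2i).$$
The function $f_\omega$ is bounded by $h$ and is $hT/n$-Lipschitz, so these coefficients are admissible. We can write $f_\omega((t-1)/T)=h\phi_t\omega_{i(t)}$, where $\phi_t\ge0$ and $\sum_{t=2}^T\phi_t^2\ge cT$. Given a prior on admissible volatilities, let $P_\omega^t$ be the resulting law of $(X_1,\dots,X_t)$.

As $\xi_1$ is not degenerate, there are $x_0,p_0>0$ such that $\mathbb P(|b+\sigma\xi_1|\ge x_0)\ge p_0$ for all $b\in\mathbb R$ and $\sigma\ge\sigma_-$. Suppose that
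$$\mathrm{TV}(P_\omega^{t-1},P_{\tilde\omega}^{t-1})\le p_0/2 \tag{11}$$
whenever $t\ge2$, $\phi_t>0$, and $\omega,\tilde\omega$ differ exactly at $i(t)$. The excess risks at time $t$ under $\omega$ and $\tilde\omega$ then add up to at least
$$2h^2\phi_t^2\int x_{t-1}^2\,d\big(P_\omega^{t-1}\wedge P_{\tilde\omega}^{t-1}\big)\ge h^2\phi_t^2x_0^2p_0 .$$
Averaging over $\omega$ and $t$ shows that (11) implies
$$R_T^*(\beta,\gamma)\ge ch^2. \tag{12}$$

The law of $X_1$ does not depend on $\boldsymbol\theta$. The same argument, at the single time $t=2$ and with constant first coefficient $\pm c_*$, therefore gives $R_T^*(\beta,\gamma)\ge c/T$. So in part (i) we may assume that $\rho<1$.

**Lemma 2.** *Suppose that $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_T)$ has a $C^1$ density $g$ with $I_t:=\mathbb E(\partial_t\log g(\boldsymbol\zeta))^2<\infty$ for all $t$. Assume that either*

*(a) $g$ is even in each coordinate and $|\zeta_t|\le\sigma_+$, or*

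*(b) the $\zeta_t$ are independent and $\mathbb E\zeta_t^2\le C$.*

*If $\omega$ and $\tilde\omega$ differ in one coordinate, then*
$$\mathrm{TV}(P_\omega^T,P_{\tilde\omega}^T)^2\le Ch^2\sum_{t\in\mathcal W}I_t ,$$
*where $\mathcal W$ is the set of the at most $2n$ times at which the two equations (1) differ.*

*Proof.* For $\lambda\in[0,1]$, let $f^\lambda=(1-\lambda)f_\omega+\lambda f_{\tilde\omega}$. Under $f^\lambda$, the sample has density
$$g_\lambda(\mathbf x)=g\Big(\big(x_t-f^\lambda(\tfrac{t-1}T)x_{t-1}\big)_t\Big).$$
Since $\nabla g=0$ wherever $g=0$, we have
$$\int|g_1-g_0|\le\int_0^1\!\!\int|\partial_\lambda g_\lambda|\,d\mathbf x\,d\lambda=\int_0^1\mathbb E_\lambda\Big|\sum_{t\in\mathcal W}\Delta_tX_{t-1}\,\partial_t\log g(\boldsymbol\zeta)\Big|\,d\lambda,$$
for deterministic $\Delta_t$ with $|\Delta_t|\le2h$.

The terms of this sum are orthogonal, because $X_{t-1}$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. In case (a), the product of the terms with indices $v<t$ is odd in $\zeta_t$. In case (b), $\partial_t\log g(\boldsymbol\zeta)$ is a centered function of $\zeta_t$ alone.

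As $|f^\lambda|\le1/2$, the variable $X_{t-1}$ is bounded in case (a) and bounded in $L^2$ in case (b). Term $t$ thus has second moment at most $Ch^2I_t$, and the Cauchy–Schwarz inequality concludes. ∎

We shall also use the convexity of Fisher information: the information of a mixture is at most the average information of its components.

### 6.2 Proof of Theorem 2(ii)

Take the $\sigma_t$ i.i.d., with a density that is the square of a smooth function supported in $[\sigma_-,\sigma_+]$. Let $P$ be the law of $\xi_1$. Choose a smooth function $0\le\chi\le1$, equal to $1$ on some interval $[-r,r]$ and compactly supported in the given neighborhood of $0$. Write $P=\chi^2P+(1-\chi^2)P$.

The first measure is either zero or has a compactly supported $C^1$ density with finite information. This property is preserved when the variable is multiplied by $\sigma_t$.

The second measure is carried by $\{|x|\ge r\}$. For such $x$, the variable $x\sigma_t$ has a smooth density whose derivatives and information are bounded uniformly in $x$.

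So $\zeta_t$ has a $C^1$ density and $I_t\le C$. With $n=\lceil T^{2\beta/(1+2\beta)}\rceil$, Lemma 2(b) gives $\mathrm{TV}^2\le Cnh^2\le Cc_*^2$. Hence (11) holds for $c_*$ small, and (12) gives the result. ∎

### 6.3 Proof of Theorem 2(i)

*Step 1: sorting the innovations by their distance to the endpoint.* Let $\kappa>0$, and let $b$ be the density in (N-2). Choose smooth even functions $\chi_j$, $j\ge0$, with $\sum_j\chi_j^2=1$ on $(-1,1)$, as follows. The function $\chi_0$ is supported in $[-3/4,3/4]$. For $j\ge1$, $\chi_j(x)=\chi(2^j(1-|x|))$, where $\chi$ is a fixed smooth function supported in $[1/4,1]$. Then
$$\int\chi_j^2b\asymp2^{-\kappa j},\qquad\int\big((\chi_j\sqrt b)'\big)^2\le C2^{(2-\kappa)j}.$$

We can thus generate $\xi_t$ by drawing a label $j_t$ with $\mathbb P(j_t=j)\le C2^{-\kappa j}$, and then drawing from the density $b_{j_t}\propto\chi_{j_t}^2b$. This density is smooth and even. Its information is at most $CJ_t$, where $J_t=4^{j_t}$. If $j_t\ge1$, then $|\xi_t|\ge1/2$. Since $0<\kappa<2$, summing two geometric series gives
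$$\mathbb E\min(J_t,a^{-2})\le Ca^{\kappa-2},\qquad0<a\le1. \tag{13}$$

Conditionally on the labels, Lemma 2(a) applies for any prior on $\sigma$. From now on, when $\kappa>0$, $I_t$ denotes the information computed given the labels. By convexity, $I_t\le CJ_t$. The law of the labels does not depend on $\omega$, so convexity of the total variation distance gives
$$\mathrm{TV}(P_\omega^T,P_{\tilde\omega}^T)^2\le\mathbb E\min\Big(1,Ch^2\sum_{t\in\mathcal W}I_t\Big). \tag{14}$$

*Step 2: the case $\gamma\ge\beta$.* Here $\rho=2\beta/(1+\kappa\beta)$. Take $\sigma$ constant and $n=\lceil T^{\kappa\beta/(1+\kappa\beta)}\rceil$, so that $h^2\ge c_*^2T^{-\rho}$.

If $\kappa>0$, then (13) and (14) give $\mathrm{TV}^2\le Cnh^\kappa\le Cc_*^\kappa$, and (11) holds for $c_*$ small. If $\kappa=0$, then $n=1$. When $\phi_t>0$, the sign $\omega_{i(t)}$ has no effect before time $t$, so the distance in (11) is zero. In both cases (12) concludes.

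*Step 3: a multiscale prior for $\gamma<\beta$.* Put $s=T^{-\gamma/(1+\kappa\gamma)}$, and let $m$ be the largest power of two not exceeding $s^{-\kappa}$. For $\ell\in\{1,2,4,\dots,m\}$, put $A_\ell=c_\sigma(\ell/T)^\gamma$, where $c_\sigma\le1$ is a small constant. Note that $A_m\asymp s$. Define
$$\log\sigma(u)=\tfrac12\log(\sigma_-\sigma_+)+\sum_\ell A_\ell\sum_{i\ge0}U_{\ell,i}\,\phi(Tu/\ell-i). \tag{15}$$
The $U_{\ell,i}$ are i.i.d., with a density $\varpi$ that is the square of a smooth function supported in $[-1,1]$. Only finitely many of them matter.

Layer $\ell$ of (15) is bounded by $A_\ell$. Its increment between $u$ and $v$ is at most $2A_\ell\min(1,T|u-v|/\ell)$. If $0<\gamma<1$, summing over $\ell$ bounds the random part of (15) by $Cc_\sigma$ and its increment by $Cc_\sigma|u-v|^\gamma$. If $\gamma=0$, there is only one layer. Thus $\sigma$ is always admissible when $c_\sigma$ is small enough.

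We claim that, under this prior,
$$\mathbb EI_t\le Cs^{\kappa-2},\qquad1\le t\le T. \tag{16}$$
If $\kappa=0$, then $m=1$ and the variables $\zeta_t=\xi_t\sqrt{\sigma_-\sigma_+}\,e^{A_1U_{1,t}}$ are i.i.d. Their density is smooth and even, with information at most $CA_1^{-2}\le Cs^{-2}$. So (16) holds, and (14) holds by Lemma 2(a). Steps 4 and 5 treat $\kappa>0$.

*Step 4: a bound at each scale.* Fix $t$ and $\ell$, and condition on the labels. Choose $i$ with $\phi(t/\ell-i)\ge1/2$, and put
$$\mathcal V_\ell=\{1\le v\le T:\ v\ne t,\ \phi(v/\ell-i)>0\}.$$
This set has at most $2\ell-2$ elements. We show that
$$I_t\le C\Big(A_\ell^{-2}+\sum_{v\in\mathcal V_\ell}J_v\Big). \tag{17}$$
If $j_t=0$, this follows from $I_t\le CJ_t$. Assume now that $j_t\ge1$.

The joint density of $\boldsymbol\zeta$ and the $U$'s is
$$\prod_{\ell',i'}\varpi(U_{\ell',i'})\prod_{v=1}^T\sigma_v^{-1}b_{j_v}(\zeta_v/\sigma_v).$$
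It is smooth and compactly supported. Put $\psi_v=1+\xi_vb_{j_v}'(\xi_v)/b_{j_v}(\xi_v)$. These variables are centered and independent, they are independent of the $U$'s, and $\mathbb E\psi_v^2\le CJ_v$.

Differentiating the joint density in $\zeta_t$ and integrating out the $U$'s gives
$$\mathbb E[\psi_t\mid\boldsymbol\zeta]=1+\zeta_t\,\partial_t\log g(\boldsymbol\zeta).$$
The derivative of the joint density in $U_{\ell,i}$ integrates to zero over that variable. This gives
$$\mathbb E\Big[\frac{\varpi'}{\varpi}(U_{\ell,i})-A_\ell\sum_v\phi(v/\ell-i)\psi_v\;\Big|\;\boldsymbol\zeta\Big]=0 .$$
Combining the two identities, we obtain
$$\phi(t/\ell-i)\big(1+\zeta_t\,\partial_t\log g(\boldsymbol\zeta)\big)=\mathbb E\Big[A_\ell^{-1}\frac{\varpi'}{\varpi}(U_{\ell,i})-\sum_{v\in\mathcal V_\ell}\phi(v/\ell-i)\psi_v\;\Big|\;\boldsymbol\zeta\Big].$$
By Jensen's inequality and independence, the right-hand side has second moment at most $C(A_\ell^{-2}+\sum_{v\in\mathcal V_\ell}J_v)$. As $|\zeta_t|\ge\sigma_-/2$ and $A_\ell\le1$, this proves (17).

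*Step 5: choosing the scale from the labels.* Call $\ell$ *good* if $\sum_{v\in\mathcal V_\ell}J_v\le A_\ell^{-2}$. The scale $\ell=1$ is good, because $\mathcal V_1$ is empty. If $\ell$ is not good, then $\sum_{v\in\mathcal V_\ell}\min(A_\ell^2J_v,1)\ge1$. By (13) and Markov's inequality,
$$\mathbb P(\ell\text{ is not good})\le C\ell A_\ell^\kappa .$$

Let $\ell^*$ be the largest good scale. It is independent of $J_t$. By (17) and the bound $I_t\le CJ_t$, we have $I_t\le C\min(J_t,A_{\ell^*}^{-2})$. If $\ell^*=\ell<m$, then $2\ell$ is not good. Applying (13) once more, we get
$$\mathbb EI_t\le C\,\mathbb EA_{\ell^*}^{\kappa-2}\le CA_m^{\kappa-2}+C\sum_{\ell<m}\ell A_\ell^{2\kappa-2}.$$

The last sum runs over powers of two, and its terms are proportional to $\ell^{1-2\gamma(1-\kappa)}$. This exponent is positive, because $1>\rho\ge2\gamma/(1+\kappa\gamma)$ implies $\gamma(2-\kappa)<1$. The sum is therefore at most $CmA_m^{2\kappa-2}\le Cs^{\kappa-2}$, which proves (16).

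*Step 6: conclusion.* Take $n=\lceil T(s^{2-\kappa}/T)^{1/(1+2\beta)}\rceil$. The number being rounded equals $T^{1-\rho/(2\beta)}$, which lies in $[1,T]$. By (14) and (16),
$$\mathrm{TV}(P_\omega^T,P_{\tilde\omega}^T)^2\le Cnh^2s^{\kappa-2}\le Cc_*^2 .$$
So (11) holds for $c_*$ small. Since $h^2\ge c_*^2T^{-\rho}$, the bound (12) completes the proof. ∎
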